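# Pseudo-triangular bases of fuzzy sets in several variables: a classification by theta functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codara, D'Antona and Marra obtain *pseudo-triangular bases* of fuzzy sets on $[0,1]$ from triangular ones by relaxing linearity between nodes to strict monotonicity. We make the same relaxation along all segments in each simplex of a triangulation of $[0,1]^m$, and classify the resulting continuous families for every $m\ge2$. Weak monotonicity then implies strict monotonicity, and only finitely many parameters remain. Each basis is given explicitly by one elliptic theta function, or by a trigonometric, hyperbolic or rational degeneration of it. Over a triangulation with $n$ vertices, the elliptic bases have exactly $2n$ parameters. We deduce that, for $m\geq 2$, a pseudo-triangular basis defined by Łukasiewicz formulae is triangular.

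*Keywords:* Fuzzy sets, Ruspini partitions, Triangular bases, Theta functions, Hexagonal webs, Łukasiewicz logic.

## 1. Prologue.

Our fuzzy sets are continuous functions $[0,1]^m\to[0,1]$, where $m$ counts the observables, and
$$P=\{f_1,\dots,f_n\}$$
always denotes a finite indexed family of them. It is a *Ruspini partition* if $\sum_i f_i=1$.

For one observable, Codara, D'Antona and Marra [5] determine what Łukasiewicz logic can say about triangular bases. Among the families that separate points, their axioms single out the *pseudo-triangular* bases. In such a basis, the truth value of "the temperature is low" falls from $1$ to $0$ between two nodes along an arbitrary strictly decreasing curve, while that of "the temperature is medium" rises to compensate. Triangular and pseudo-triangular bases thus differ by one arbitrary homeomorphism per interval.

Suppose that we observe pressure as well. Intervals give way to the triangles of a triangulation, and on each triangle three propositions share the truth value $1$. The requirement of [5] still makes sense: as the observation moves along a segment within a triangle, each truth value should change monotonically. Equivalently, in its weak form, each proposition *and its negation* should be min-convex there. *Which families satisfy this requirement?*

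We answer the question for every $m\ge2$ and every triangulation of $[0,1]^m$ in Theorem I of Section 5. The arbitrary homeomorphisms disappear, and so do trapezoidal shapes. Linearity, however, is not forced. Give each vertex a weight $w_j>0$ and a real point $p_j$ of a real elliptic curve $\mathbb C/\Lambda$, keeping the points of adjacent vertices suitably apart. If $\theta$ is the odd theta function of $\Lambda$ and the $x_j$ are barycentric coordinates, then on each simplex the proportion
$$w_jx_j\ \propto\ \theta(f_j)\prod_{l\ne j}\left|\frac{\theta(p_j-p_l-f_l)}{\theta(p_j-p_l)}\right| \tag{*}$$
defines the $f_j$ of a basis of the required kind. All other bases come from degenerate curves, and we list these too. Theorem II of Section 6 characterises the same families through their theories, without assuming a triangulation. It also shows that, for $m\ge2$, those definable by formulae are triangular. This fails for $m=1$.

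The local link between such problems and curves of genus one is classical. Graf and Sauer [9] showed that hexagonal webs of lines come from plane cubics, and we use their theorem. A version for continuous arcs, under a transversality hypothesis, is in [7, Lemma 3.8]. For analytic webs of hyperplanes there is the converse of Abel's theorem; see [1] and [12, Chapter 4].

The closest earlier work we know is discrete, and belongs to interpolation theory. Carnicer, Gasca and Sauer [2] build generalised principal lattices in any dimension by combining polynomial, exponential and trigonometric pencils of hyperplanes. These are counterparts of our degenerate types on one simplex. Carnicer and Godés [3] prove that the planar lattices all come from cubics, and [10] glues lattices generated by linear pencils over simplicial partitions. Our contribution is the exact global classification in every dimension $m\ge2$, including the elliptic case and all real degenerations, with no assumption of smoothness, strictness or transversality.

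## 2. Monotone bases and their profiles.

Let $\Sigma$ be a triangulation of $[0,1]^m$ with vertices $v_1,\dots,v_n$. We write $i\in\sigma$ when $v_i$ is a vertex of the simplex $\sigma$, and we name edges and triangles by their indices. The barycentric coordinates of a point $x$ are $x_1,\dots,x_n$. The functions $x\mapsto x_i$ form the *triangular basis* over $\Sigma$.

**Definition 2.1.** $P$ is a *monotone basis* over $\Sigma$ if, on every simplex $\sigma$ of $\Sigma$,

- *a*) $f_j=0$ for $j\notin\sigma$,
- *b*) $\sum_i f_i=1$, and
- *c*) each $f_i$ is weakly monotone along each segment.

It is a *pseudo-triangular basis* if, in addition,

- *c*\*) along each segment of $\sigma$, each $f_i$ is constant or strictly monotone.

The same terms apply over any subcomplex of $\Sigma$.

For $m=1$, the pseudo-triangular bases are exactly those of [5], while monotone bases also include the usual trapezoidal partitions.

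Let $P$ be a monotone basis. Along an edge $ij$, the function $f_i$ rises from $0$ at $v_j$ to $1$ at $v_i$. For $0<t<1$, let $a_{ij}(t)$ be the value of $x_i/x_j$ at the first point where $f_i=t$. We call the strictly increasing function $a_{ij}\colon(0,1)\to(0,\infty)$ a *profile* of $P$. It is continuous at $t$ precisely when $f_i$ takes the value $t$ only once on the edge.

Call $t$ *regular* if all profiles are continuous at $t$. All but countably many values are regular. If $t$ is regular then so is $1-t$, and
$$a_{ij}(t)\,a_{ji}(1-t)=1. \tag{1}$$
For $x\in\sigma$ and $i\in\sigma$, put
$$\ell_{i,t}(x)=x_i-\sum_{j\in\sigma,\ j\ne i}a_{ij}(t)\,x_j .$$

The first lemma is an instance of the implicit linear representation familiar from the theory of betweenness preferences [6].

**Lemma 2.1.** *Let $P$ be a monotone basis, $i\in\sigma$ and $x\in\sigma$. For regular $t$, the numbers $f_i(x)-t$ and $\ell_{i,t}(x)$ have the same sign. In particular, $P$ is determined by its profiles.*

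*Proof.* By *c*), the sets $\{f_i\ge t\}$ and $\{f_i\le t\}$ are convex in $\sigma$. For any $t\in(0,1)$, the vertices of the polytope $\sigma\cap\{\ell_{i,t}\ge0\}$ are $v_i$ and points of the edges $ij$ at which $f_i=t$. Hence $f_i\ge t$ on this polytope. Similarly, $f_i\le t$ where $\ell_{i,t}\le0$.

If $t$ is regular and $\ell_{i,t}(x)>0$, then $\ell_{i,t'}(x)>0$ for some $t'>t$, and so $f_i(x)>t$. The case $\ell_{i,t}(x)<0$ is symmetric. The last assertion follows because regular values are dense. ∎

**Lemma 2.2.** *Assign an increasing bijection $a_{ij}\colon(0,1)\to(0,\infty)$ to each oriented edge. Put $f_i(x)=x_i$ if $x_i\in\{0,1\}$, and otherwise let $f_i(x)$ be the unique $t$ such that*
$$\ell_{i,t}(x)=0. \tag{2}$$
*Then the $f_i$ are continuous and satisfy a) and c\*).*

*Proof.* On a simplex $\sigma$ with $i\in\sigma$, the sets $\{f_i>t\}=\{\ell_{i,t}>0\}$ and $\{f_i<t\}=\{\ell_{i,t}<0\}$ are relatively open for $0<t<1$. This gives continuity. Every level set of $f_i$ in $\sigma$, including those at $0$ and $1$, is cut out by an affine subspace. So $f_i$ is constant or injective on each segment. Condition *a*) is immediate. ∎

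What remains to be understood is the Ruspini condition. On an edge it amounts to (1). On a triangle it is far more restrictive.

**Lemma 2.3.** *The profiles of a monotone basis over a triangle $123$ are real-analytic bijections $(0,1)\to(0,\infty)$ with positive derivative. Every triple of positive numbers with sum $1$ is a value of $(f_1,f_2,f_3)$.*

*Proof.* Let $t_1,t_2,t_3$ be regular values with sum $1$. Along the segment $\ell_{1,t_1}=0$ we have $f_1=t_1$, while $f_2$ passes from $1-t_1$ to $0$. So $(t_1,t_2,t_3)$ is attained, and by Lemma 2.1 the three linear forms $\ell_{i,t_i}$ have a common non-trivial zero. Their determinant vanishes, that is,
$$1=a_{12}a_{21}+a_{13}a_{31}+a_{23}a_{32}+a_{12}a_{23}a_{31}+a_{13}a_{32}a_{21},$$
where $a_{ij}$ is evaluated at $t_i$. Write $t_1=t$ and $t_3=s$. By (1), the equation becomes
$$a_{12}(t+s)-a_{12}(t)=a_{31}(s)A(t,s)+a_{32}(s)B(t,s), \tag{3}$$
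where
$$A(t,s)=a_{12}(t+s)\left(a_{13}(t)+\frac{a_{12}(t)}{a_{32}(t+s)}\right),\qquad B(t,s)=a_{13}(t)+\frac{a_{12}(t+s)}{a_{32}(t+s)} .$$
It holds whenever $t$, $s$ and $t+s$ are regular. Both $A$ and $B$ are bounded away from $0$ and $\infty$ while $t$ and $t+s$ stay in a compact subset of $(0,1)$.

Fix a regular $t$ and let $s\downarrow0$ through admissible values. The left side of (3) tends to $0$, so $a_{31}(0+)=a_{32}(0+)=0$. Next fix any $t_0\in(0,1)$, and let $t\uparrow t_0$ and $t+s\downarrow t_0$ through admissible values. The right side tends to $0$, so $a_{12}$ is continuous at $t_0$. By symmetry every value is regular, and by (1) every profile is onto $(0,\infty)$. This also proves the second assertion.

Being monotone, $a_{12}$ is differentiable at two distinct points $t,t'$. Divide (3) by $s$ at both points. We obtain two linear equations for $a_{31}(s)/s$ and $a_{32}(s)/s$. Since $A(t,0)=a_{12}(t)B(t,0)$, their determinant tends to
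$$B(t,0)B(t',0)\bigl(a_{12}(t)-a_{12}(t')\bigr)\ne0$$
as $s\downarrow0$. The two quotients therefore have finite limits $q_{31},q_{32}\ge0$. By (3) again, $a_{12}$ has at *every* point the right derivative
$$a_{12}'=(q_{31}a_{12}+q_{32})\left(a_{13}+\frac{a_{12}}{a_{32}}\right). \tag{4}$$
A continuous function with a continuous right derivative is $C^1$. As $a_{12}$ is not constant, $q_{31}$ and $q_{32}$ do not both vanish, so $a_{12}'>0$. Permuting the indices in (4) gives an autonomous differential system for the six profiles, with right side analytic on the positive orthant. Its solutions are analytic. ∎

For $m\ge2$ every edge lies in a triangle. Hence Lemmas 2.1 and 2.3, with the implicit function theorem, show that the members of a monotone basis are analytic on the relative interior of each simplex.

## 3. Construction of bases from theta functions.

From now on $m\ge2$. A *period group* is a discrete subgroup $\Lambda\subseteq\mathbb C$ that is invariant under conjugation and does not meet $(0,1]$. There are four types, and to each we attach a function $\theta$.

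| Type | $\Lambda$ | $\theta(u)$ |
|---|---|---|
| (R) rational | $0$ | $u$ |
| (H) hyperbolic | $(\pi\mathrm i/\lambda)\mathbb Z$, with $\lambda>0$ | $\sinh\lambda u$ |
| (T) trigonometric | $L\mathbb Z$, with $L>1$ | $\sin\frac{\pi u}{L}$ |
| (E) elliptic | $L(\mathbb Z+\tau\mathbb Z)$, with $L>1$, $\operatorname{Im}\tau>0$ and $r=e^{2\pi\mathrm i\tau}$ real | $\sin\frac{\pi u}{L}\prod_{N\ge1}\left(1-2r^N\cos\frac{2\pi u}{L}+r^{2N}\right)$ |

Outside type (H) we set $\lambda=0$. The function $\theta$ is entire, odd, real on $\mathbb R$ and positive on $(0,1]$. Its zeros are the points of $\Lambda$, and they are simple. For real $t$, the quotient $\theta(u-t)/\theta(u)$ has the following standard properties; see [13, Chapter XXI] for type (E).

- (Q1) It is $\Lambda$-periodic, except in type (E). There it has period $L$ and is multiplied by $e^{2\pi\mathrm it/L}$ under $u\mapsto u+L\tau$. So its modulus is always $\Lambda$-periodic.
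- (Q2) In type (R) it tends to $1$ as $u\to\infty$. In type (H) it tends to $e^{\mp\lambda t}$ as $\operatorname{Re}u\to\pm\infty$. In type (T) it tends to $e^{\pm\pi\mathrm it/L}$ as $\operatorname{Im}u\to\pm\infty$.

We set
$$k(u)=\frac{\theta(u-1)}{\theta(u)},\qquad G=\{u\in\mathbb C/\Lambda\mid \bar u=u\}.$$
The group $G$ is the image of $\mathbb R$, except in type (H) and in type (E) with $r>0$. In those cases it has a second component, the image of a line $\mathbb R+\eta$, where $\eta$ is purely imaginary and $2\eta\in\Lambda$.

On $\mathbb R$, the function $k$ is positive outside $[0,1]+\Lambda$. On $\mathbb R+\eta$ it has no zeros or poles, and $\overline{k(u)}=k(u-2\eta)$ is a constant multiple of $k(u)$. So $k$ has a constant argument $\phi$ on that line, and argument $-\phi$ on $\mathbb R-\eta$. In type (H) we have $\phi=0$.

**Definition 3.1.** A *$\Lambda$-labelling* of $\Sigma$ assigns to each oriented edge $ij$ a *shift* $d_{ij}\in G\cup\{\infty\}$ and a *scale* $c_{ij}>0$. We require $d_{ji}=-d_{ij}$ (where $-\infty=\infty$), $c_{ji}=1/c_{ij}$, and the following.

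- (L1) No shift lies in the image of $(-1,1)$ in $G$.
- (L2) In each triangle $ijl$, the number of edges with finite shift is $0$, $1$ or $3$. It is not $0$ in type (T), and it is $3$ in type (E). When it is $3$, we have $d_{ij}+d_{jl}+d_{li}=0$.
- (L3) The product $c_{ij}c_{jl}c_{li}$ is $e^{\lambda}$ or $e^{-\lambda}$ if that number is $0$, and is $1$ otherwise.

The *profiles of the labelling* are
$$a_{ij}(t)=c_{ij}\,\frac{\theta(t)}{\theta(1-t)}\,\bigl|k(t+d_{ij})\bigr|\qquad(0<t<1), \tag{5}$$
where the last factor is omitted if $d_{ij}=\infty$.

**Lemma 3.1.** *On a simplex of dimension at least $2$, the $\Lambda$-labellings are exactly the systems*
$$d_{ij}=\begin{cases}p_i-p_j&\text{if }\nu_i=\nu_j,\\ \infty&\text{otherwise,}\end{cases}\qquad c_{ij}=\frac{w_j}{w_i}\,e^{\lambda\operatorname{sgn}(\nu_j-\nu_i)}, \tag{6}$$
*with layers $\nu_i\in\mathbb Z$, positions $p_i\in G$ and weights $w_i>0$ subject to two conditions. The arcs $p_i+(0,1)$ in any one layer are pairwise disjoint. There is one layer in type (E), and there are at most two in type (T).*

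*Proof.* Such a system satisfies (L1)–(L3) by inspection. Conversely, given a labelling, write $i\sim j$ if $i=j$ or $d_{ij}$ is finite. By (L2) this is an equivalence relation with an allowed number of classes, and within each class we can write $d_{ij}=p_i-p_j$. The arcs are disjoint by (L1).

Fix a vertex, say $1$, and put $w_1=1$. For $j\ne1$, put $w_j=c_{1j}$ if $j\sim1$ and $w_j=c_{1j}e^{-\lambda}$ otherwise. If $\lambda=0$, then (L3) gives (6) for any numbering of the classes.

If $\lambda>0$, define antisymmetric numbers $\varepsilon_{ij}$ by $c_{ij}=(w_j/w_i)e^{\lambda\varepsilon_{ij}}$. By (L3), the sum $\varepsilon_{ij}+\varepsilon_{jl}+\varepsilon_{li}$ is $0$ if two of the indices are equivalent, and is $\pm1$ otherwise. Also $\varepsilon_{1j}$ is $0$ for $j\sim1$ and $1$ for $j\not\sim1$. Taking $l=1$, we find that $\varepsilon_{ij}=0$ for $i\sim j$ and $\varepsilon_{ij}=\pm1$ for $i\not\sim j$. The vanishing sums show that $\varepsilon_{ij}$ depends only on the classes of $i$ and $j$. No sum is $\pm3$, so the relation $\varepsilon_{ij}=1$ orders the classes linearly. Number them in that order. ∎

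**Lemma 3.2.** *The profiles of any $\Lambda$-labelling of $\Sigma$ are increasing bijections $(0,1)\to(0,\infty)$, and the family they define by (2) is a pseudo-triangular basis.*

*Proof.* By (L1) the functions (5) are continuous and positive, and they tend to $0$ as $t\downarrow0$. They satisfy (1) because $\theta$ is odd, so they tend to $\infty$ as $t\uparrow1$.

Let $x$ lie in the relative interior of a simplex $\sigma$ of positive dimension. All indices below range over $\sigma$. By the intermediate value theorem, for each $i$ we can choose $t_i\in(0,1)$ with $\ell_{i,t_i}(x)=0$.

Apply Lemma 3.1 to a maximal simplex containing $\sigma$, and lift each $p_j$ to $\mathbb R$ or to $\mathbb R+\eta$. Put $b_j=w_jx_j$ in the first case and $b_j=e^{\mathrm i\phi}w_jx_j$ in the second. Thus $b_j>0$ outside type (E). For each layer $\nu$ that occurs in $\sigma$, consider
$$\Phi_\nu(u)=\sum_{\nu_j=\nu}b_j\,k(u-p_j)+\sum_{\nu_j\ne\nu}b_j\,e^{\lambda\operatorname{sgn}(\nu_j-\nu)} .$$
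Since the arcs are disjoint, our description of the argument of $k$ gives
$$\frac{|b_i|}{b_i}\,\Phi_{\nu_i}(p_i+t)=w_i\,k(t)\,\ell_{i,t}(x)\qquad(0<t<1). \tag{7}$$
So $\Phi_\nu$ vanishes at the points $p_j+t_j$ with $\nu_j=\nu$, and these are distinct modulo $\Lambda$. Its poles are simple and are, modulo $\Lambda$, exactly the corresponding points $p_j$. Therefore
$$\Psi_\nu(u)=\Phi_\nu(u)\prod_{\nu_j=\nu}\frac{\theta(u-p_j)}{\theta(u-p_j-t_j)}$$
is entire and not identically zero. Its modulus is $\Lambda$-periodic by (Q1), because the second sum in $\Phi_\nu$ is empty in type (E). It is bounded, by compactness in type (E) and by (Q2) otherwise. By Liouville's theorem $\Psi_\nu$ is a non-zero constant, and
$$\Phi_\nu(u)=\Psi_\nu\prod_{\nu_j=\nu}\frac{\theta(u-p_j-t_j)}{\theta(u-p_j)} . \tag{8}$$

By (7) and (8), $t_i$ is the only solution of $\ell_{i,t}(x)=0$ in $(0,1)$. When $\sigma$ is an edge, this says that $a_{ij}$ is bijective, hence increasing. Lemma 2.2 now applies, and $f_i(x)=t_i$.

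It remains to prove that $s=\sum_jt_j$ equals $1$. Let $s_\nu$ and $W_\nu$ be the sums of the $t_j$ and of the $b_j$ over the layer $\nu$, and let $W=\sum_\nu W_\nu$.

*Type* (R). At infinity, $\Phi_\nu(u)=W-W_\nu/u+O(u^{-2})$. Comparison with (8) gives $s_\nu=W_\nu/W$. Hence $s=1$.

*Type* (H). Comparing the limits of (8) as $u\to\pm\infty$, we get
$$e^{-2\lambda s_\nu}=\frac{e^{-\lambda}\sum_{\mu\le\nu}W_\mu+e^{\lambda}\sum_{\mu>\nu}W_\mu}{e^{-\lambda}\sum_{\mu<\nu}W_\mu+e^{\lambda}\sum_{\mu\ge\nu}W_\mu}.$$
The product over $\nu$ telescopes to $e^{-2\lambda}$. Hence $s=1$.

*Type* (T). Put $z=e^{\pi\mathrm i/L}$. The limits as $\operatorname{Im}u\to\pm\infty$ give
$$e^{2\pi\mathrm is_\nu/L}=\frac{W_\nu z+(W-W_\nu)}{W_\nu\bar z+(W-W_\nu)}.$$
With one layer or with two, the product over $\nu$ is $z^2$. Hence $s\in1+L\mathbb Z$.

*Type* (E). Comparing the multipliers of the two sides of (8) under $u\mapsto u+L\tau$ again gives $s\in1+L\mathbb Z$.

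In the last two cases, the continuous function $\sum_if_i$ is therefore constant on $\sigma$. Its value at a vertex is $1$. ∎

*Remark 1.* Type (R) with all shifts infinite and all scales $1$ gives the triangular basis. Type (R) with one layer and equal weights turns (2) into
$$\sum_j\frac{x_j}{u-p_j}=1,\qquad u=p_i+f_i(x).$$
This is the secular equation [8] of the matrix $\operatorname{diag}(p_j)+yy^{\mathsf T}$, where $y_j=\sqrt{x_j}$. The truth values are then the displacements of the eigenvalues, and the Ruspini condition says that the trace has grown by $1$.

**Lemma 3.3.** *A single profile (5) determines $\Lambda$, $d_{ij}$ and $c_{ij}$.*

*Proof.* Write $d=d_{ij}$. For finite $d$, lifted to $\mathbb R$ or $\mathbb R+\eta$, the argument of $k(t+d)$ is constant on $(0,1)$. So the profile extends meromorphically to a constant multiple of $k(u+d)/k(u)$, or of $1/k(u)$ if $d=\infty$. By (Q1) the extension is $\Lambda$-periodic. Its divisor on $\mathbb C/\Lambda$ is
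$$(0)+(1-d)-(1)-(-d),\qquad\text{or}\qquad(0)-(1)\ \text{ if }d=\infty .$$
There is no cancellation, because $1\notin\Lambda$ and $d\notin\Lambda$. It suffices to show that the group $\Lambda'$ of all periods of the extension equals $\Lambda$. The divisor then determines $d$, and (5) determines $c_{ij}$.

Suppose that $\Lambda'\ne\Lambda$. Every period is a zero, so $d$ is finite, $1-d\notin\Lambda$, and $\Lambda'=\Lambda\cup(1-d+\Lambda)$. The period $1-d$ carries the pole $1$ to the other pole $-d$, whence $2\in\Lambda$. So the type is (T) with $L=2$, or it is (E). In the first case (L1) forces $1-d\in\Lambda$, a contradiction. In the second we have an elliptic function with a single simple zero modulo $\Lambda'$, which is impossible. ∎

## 4. *Intermezzo*: webs of lines and plane cubics.

We need three classical results, for which we refer to [1] and [12, Chapters 3 and 4]. The first is the theorem of Graf and Sauer [9].

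**(W1)** *Let $g_1,g_2,g_3$ be analytic submersions near a point of the plane, with constant sum. Suppose that their level curves are straight lines and that the three families are pairwise transversal. Then the level lines near that point all belong to one cubic curve, possibly reducible, of the dual projective plane.*

Now let $C$ be a reduced complex projective plane cubic, with affine equation $F(y,z)=0$. The form $\omega=dy/F_z=-dz/F_y$ is determined up to a constant factor. It is holomorphic and nowhere zero on the smooth locus of $C$. The second result is Abel's theorem.

**(W2)** *If a moving line, not contained in $C$, meets $C$ in three distinct points, then the three pull-backs of $\omega$ along these points sum to zero.*

The third describes $\omega$ on each of the seven kinds of reduced cubic.

**(W3)** *There is a discrete subgroup $\Lambda\subseteq\mathbb C$ such that the smooth points of $C$ on each irreducible component form a copy of $\mathbb C/\Lambda$, with $\omega=du$. Moreover:*

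- *If $\Lambda$ has rank $2$, then $C$ is smooth.*
- *If $\Lambda$ has rank $1$, then $C$ is a nodal cubic, a conic with a secant line, or a triangle. The components form a cycle. At each node two opposite ends of the cylinders $\mathbb C/\Lambda$ meet, the residues of $\omega$ on the two branches being opposite.*
- *If $\Lambda=0$, then $C$ is a cuspidal cubic, a conic with a tangent line, or three concurrent lines. Its only singular point is $u=\infty$ on every component.*

## 5. From functions to curves: classification of monotone bases.

**Lemma 5.1.** *The profiles of a monotone basis over a triangle $123$ are those of a $\Lambda$-labelling, for some period group $\Lambda$.*

*Proof.* Give the line $\sum_j\xi_jx_j=0$ the coordinates $[\xi_1:\xi_2:\xi_3]$ in the complex dual plane. Let $\gamma_i(t)$ be the line $\ell_{i,t}=0$, so that
$$\xi_j/\xi_i=-a_{ij}(t)\quad\text{at }\gamma_i(t). \tag{9}$$
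By Lemma 2.3 the three arcs $\gamma_i$ are analytic and injective. They are pairwise disjoint, since their coordinates have different sign patterns. On the open triangle the $f_i$ are thus analytic submersions with straight, pairwise transversal level curves.

*The cubic.* Let $C$ be the Zariski closure of the three arcs. By (W1) and analytic continuation, $\deg C\le3$. Each irreducible component of $C$ contains a whole arc.

For $x$ in the open triangle, the dual line $x^\vee=\{\sum_jx_j\xi_j=0\}$ meets the $i$-th arc only at $\gamma_i(f_i(x))$. So $x^\vee$ is not a component of $C$, and it meets $C$ in three distinct points. By Bézout's theorem, $C$ is a reduced cubic, all points of the arcs are smooth on $C$, and the intersection divisor is
$$x^\vee\cdot C=\gamma_1(f_1(x))+\gamma_2(f_2(x))+\gamma_3(f_3(x)). \tag{10}$$

*The period group and the positions.* Write $\gamma_i^*\omega=g_i(t)\,dt$. By (W2), $\sum_ig_i(f_i)\,df_i=0$. Also $\sum_idf_i=0$, and $df_1,df_2$ are independent. By Lemma 2.3, it follows that $g_1(t_1)=g_2(t_2)=g_3(t_3)$ for all positive triples with sum $1$. So the $g_i$ all equal one constant, which is non-zero. Rescale $\omega$ to make this constant $1$, and take $\Lambda$ from (W3).

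Each $\gamma_i$ now extends to a holomorphic map on $\mathbb C$ that identifies $\mathbb C/\Lambda$ with the smooth part of a component. By the identity theorem, $\gamma_i(\bar u)=\overline{\gamma_i(u)}$. So $\Lambda$ is invariant under conjugation. By (9), $\gamma_i(0)$ is the $i$-th coordinate point, and $\xi_i=0$ at $\gamma_i(1)$. Thus $\gamma_i$ is injective on $[0,1]$, and $\Lambda$ is a period group.

On each component place the origin of $u$ at one of the points $\gamma_i(0)$. Conjugation then reads $u\mapsto\bar u$. Hence each $\gamma_j(t)$ has coordinate $p_j+t$ for some $p_j\in G$. The arcs $p_j+(0,1)$ on any one component are disjoint.

*The layers.* Number the components consecutively, and let $\nu_j$ be the number of the one containing $\gamma_j$. In type (H), choose the numbering so that the end $\operatorname{Re}u=+\infty$ of component $\nu$ meets the end $\operatorname{Re}u=-\infty$ of component $\nu+1$.

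In type (E) there is one component. In type (T) there are at most two. For otherwise $C$ would be a triangle of real lines, and its nodes would be real. But conjugation exchanges the two ends of $\mathbb C/L\mathbb Z$, which would be distinct nodes.

*The weights.* The line $\xi_i=0$ misses the three open arcs, so it is not a component of $C$. Letting $x\to v_i$ in (10), we see that it cuts on $C$ the divisor $\gamma_i(1)+\sum_{j\ne i}\gamma_j(0)$. These are smooth points. Therefore $\xi_j/\xi_i$ is finite and non-zero at the singular points of $C$, and its divisor is
$$\gamma_j(1)-\gamma_j(0)-\gamma_i(1)+\gamma_i(0).$$
At the point $u$ of component $\nu$, define
$$\kappa_j=\begin{cases}|k(u-p_j)|&\text{if }\nu=\nu_j,\\ e^{\lambda\operatorname{sgn}(\nu_j-\nu)}&\text{otherwise.}\end{cases}$$
In the function
$$\log|\xi_j/\xi_i|-\log\kappa_j+\log\kappa_i \tag{11}$$
all logarithmic singularities cancel. It is thus harmonic on each copy of $\mathbb C/\Lambda$, and by (Q2) it has finite limits at the ends, if there are any. Being bounded, it is constant on each component.

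Consecutive components meet at a singular point where each $\kappa_l$ has the same limit from both sides. In types (R) and (T) this limit is $1$. In type (H), at the chosen node between $\nu$ and $\nu+1$, it is $e^{-\lambda}$ if $\nu_l\le\nu$ and $e^{\lambda}$ otherwise. So (11) has the same value on all components.

These constants are antisymmetric in $i,j$ and sum to zero around the triangle. They can therefore be written $\log(w_j/w_i)$. Evaluating (11) at $\gamma_i(t)$ and using (9), we obtain (5) with the shifts and scales (6). Lemma 3.1 completes the proof. ∎

**Theorem I.** *Let $\Sigma$ be a triangulation of $[0,1]^m$, where $m\ge2$, and let $P$ be a family of continuous fuzzy sets indexed by its vertices. These conditions are equivalent.*

*i) $P$ is a monotone basis over $\Sigma$.*

*ii) $P$ is a pseudo-triangular basis over $\Sigma$.*

*iii) $P$ is defined by (2) from the profiles (5) of a $\Lambda$-labelling of $\Sigma$, for some period group $\Lambda$.*

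*The period group and the labelling are uniquely determined by $P$, and every such pair occurs.*

*Proof.* *iii*) ⇒ *ii*), for every pair, is Lemma 3.2. The implication *ii*) ⇒ *i*) holds by definition.

*i*) ⇒ *iii*). Lemma 5.1 provides a period group and a labelling on each triangle. By Lemma 3.3, two triangles with a common edge have the same period group, and they label that edge alike.

Any two triangles of $\Sigma$ are joined by a chain of triangles in which consecutive members share an edge. Indeed, this is clear within one simplex, and any two $m$-simplices are joined by a chain of $m$-simplices sharing faces of dimension $m-1\ge1$. So there is a single period group $\Lambda$, and the labels form a $\Lambda$-labelling of $\Sigma$. The basis given by Lemma 3.2 has the same profiles as $P$, so it equals $P$ by Lemma 2.1.

Uniqueness follows from Lemma 3.3. ∎

**Corollary 5.2.** *Let $m\ge2$, and let $\Sigma$ have $n$ vertices.*

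1. *Every monotone basis over the $2$-skeleton of $\Sigma$ extends uniquely to one over $\Sigma$.*
2. *The bases of type (E) are parametrised by $L$, $r$, positions $p_1,\dots,p_n\in G$ up to a common translation, and weights $w_1,\dots,w_n>0$ up to a common factor. The only constraint is that adjacent vertices have disjoint arcs $p_i+(0,1)$. These bases form a family with $2n$ real parameters, and they satisfy* (\*) *on each simplex.*

*Proof.* (1) The construction of the labelling in Theorem I used only the triangles.

(2) All shifts are finite and $\lambda=0$. So (L2) and (L3) say that $d$ and $c$ are $1$-cocycles. The cube is simply connected, hence $d_{ij}=p_i-p_j$ and $c_{ij}=w_j/w_i$, uniquely up to the stated ambiguity. For $L>n$, the positions satisfying (L1) include a non-empty open set. This gives $2+(n-1)+(n-1)$ parameters. Taking residues at $p_j$ in (8) yields (\*) on the relative interior of a simplex, and it extends to the boundary by continuity. ∎

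*Remark 2.* On an edge, each $f_i$ is an elliptic integral, possibly degenerate. In Lemma 5.1 put $y=\xi_2/\xi_1$ and $z=\xi_3/\xi_1$. Since $C$ passes through $[0:0:1]$, its equation has the form $F=F_2(y)z^2+F_1(y)z+F_0(y)$. Along $\gamma_1$ we have $(y')^2=F_z^2=F_1^2-4F_0F_2$, a polynomial in $y$ of degree at most $4$. Substituting $y=-x_1/(1-x_1)$ gives, on the edge $12$,
$$f_1=\int_0^{x_1}\frac{ds}{\sqrt{Q(s)}},\qquad\deg Q\le4 .$$
It follows that, for $m\ge2$, two monotone bases over $\Sigma$ coincide as soon as they agree at four interior points of every edge. For then, by Rolle's theorem, their polynomials $Q$ agree at five points.

*Remark 3.* Min-convexity of the negations cannot be dropped from Theorem I. The functions $x_i^2/\sum_jx_j^2$ satisfy *a*) and *b*). They are min-convex on each simplex, where their upper level sets are sections of round cones. Their profile $\sqrt{t/(1-t)}$ has a branch point at $0$, so it is not of the form (5).

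## 6. How to recognise these bases from their theories.

We use the standard semantics of Łukasiewicz logic:
$$\neg x=1-x,\quad x\oplus y=\min\{1,x+y\},\quad x\odot y=\max\{0,x+y-1\},\quad x\wedge y=\min\{x,y\}.$$
For a finite set $\mathbb A$ of formulae, the deductive closure $\mathbb A^\vdash$ consists of the formulae that take the value $1$ wherever all members of $\mathbb A$ do [4, 4.5.1 and 4.6.7]. By McNaughton's theorem [4, Chapter 9], the functions defined by formulae are exactly the continuous $[0,1]$-valued piecewise linear functions with integer coefficients.

Following [5], let $T_P=(f_1,\dots,f_n)$, and call $P$ *separating* if $T_P$ is injective. The theory $\Theta_P$ consists of the formulae in $X_1,\dots,X_n$ that take the value $1$ throughout the range of $T_P$.

Let $K$ be an abstract simplicial complex with vertex set $\{1,\dots,n\}$. Put $|K|=\bigcup_{\sigma\in K}\operatorname{Conv}\{e_i\mid i\in\sigma\}$, where the $e_i$ form the standard basis of $\mathbb R^n$. Let $\mathbb A_K$ consist of the formulae
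$$X_1\oplus\dots\oplus X_n,\qquad \neg\bigl((X_1\oplus\dots\oplus X_{j-1})\odot X_j\bigr)\quad(2\le j\le n),\qquad \neg\bigwedge_{i\in S}X_i\quad(\emptyset\neq S\notin K).$$
When $K$ is a path these are equivalent to the axioms of [5], whose argument we follow in the next lemma.

**Lemma 6.1.** *$\Theta_P=\mathbb A_K^\vdash$ if, and only if, the range of $T_P$ is $|K|$.*

*Proof.* The first axiom says that the values of the variables sum to at least $1$. The second group says, by induction on $j$, that they sum to at most $1$. So $|K|$ is the set where all the axioms take the value $1$. This proves the "if" part.

Conversely, if the theories agree then the range is a closed subset of $|K|$. Suppose that it misses some $y\in|K|$. For an integer $N>0$, let $N_i$ be an integer nearest to $Ny_i$. The function $z\mapsto\min\{1,\max_i|Nz_i-N_i|\}$ is defined by a formula. It is less than $1$ at $y$, and for large $N$ it equals $1$ on the range. That formula lies in $\Theta_P$ but not in $\mathbb A_K^\vdash$, a contradiction. ∎

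Say that a point $x$ *activates* the set $\{i\mid f_i(x)>0\}$. The family $P$ has the *betweenness property* if, whenever $x$ and $y$ activate the same set, each $f_i$ stays between $f_i(x)$ and $f_i(y)$ on the segment $[x,y]$. This is the min-convexity inequality for $f_i$ and $\neg f_i$, restricted to such pairs. It refers to no triangulation.

**Theorem II.** *Let $P$ be a family of $n$ continuous fuzzy sets on $[0,1]^m$, where $m\ge2$, and let $K$ be as above. These conditions are equivalent.*

*i) $P$ is separating, has the betweenness property, and $\Theta_P=\mathbb A_K^\vdash$.*

*ii) $K$ is the abstract complex of a triangulation $\Sigma$ of $[0,1]^m$, and $P$ is the basis of a $\Lambda$-labelling of $\Sigma$, for some period group $\Lambda$.*

*If they hold and every $f_i$ is piecewise linear, then $P$ is the triangular basis over $\Sigma$. This applies in particular when every $f_i$ is defined by a formula.*

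*Proof.* *ii*) ⇒ *i*). We have $f_i(x)>0$ exactly when $x_i>0$. So points that activate the same set lie in the relative interior of the same simplex $\sigma$, and betweenness follows from *c*).

Suppose that $T_P(x)=T_P(y)$ for two distinct such points. By *c*\*), all the $f_i$ are constant on the maximal segment of $\sigma$ through $x$ and $y$. But its endpoints activate fewer indices, a contradiction. So $P$ is separating.

Finally, $T_P$ maps each $\sigma$ continuously into $\operatorname{Conv}\{e_i\mid i\in\sigma\}$, carrying each face into the corresponding face. Such a map is onto, by a standard consequence of Brouwer's theorem. Lemma 6.1 gives $\Theta_P=\mathbb A_K^\vdash$.

*i*) ⇒ *ii*). By Lemma 6.1 and compactness, $T_P$ is a homeomorphism onto $|K|$. Put $v_i=T_P^{-1}(e_i)$. For $\sigma\in K$, let $D_\sigma$ be the preimage of $\operatorname{Conv}\{e_i\mid i\in\sigma\}$. It is the closure of the set of points that activate $\sigma$, and that set is convex by betweenness. So $D_\sigma$ is compact and convex.

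By invariance of domain, $D_\sigma$ has dimension one less than the number of elements of $\sigma$, and its relative boundary is the union of the $D_{\sigma'}$ with $\sigma'\subsetneq\sigma$. A compact convex set of positive dimension is the convex hull of its relative boundary. By induction, $D_\sigma$ is the simplex $\operatorname{Conv}\{v_i\mid i\in\sigma\}$. Since $D_\sigma\cap D_{\sigma'}=D_{\sigma\cap\sigma'}$, these simplices form a triangulation $\Sigma$ with complex $K$.

Conditions *a*) and *b*) are clear. By continuity, betweenness extends to all pairs of points of $D_\sigma$, which gives *c*). Theorem I now applies.

For the last assertion, recall that each $f_i$ is analytic on the interior of each $m$-simplex. If it is also piecewise linear, then it is affine on an open subset of that simplex, and hence on all of it. Its values at the vertices give $f_i(x)=x_i$. ∎

*Remark 4.* The last assertion fails for $m=1$. Take nodes $0,\frac12,1$, and let $f_2$ equal $\max\{x,4x-1\}$ on $[0,\frac12]$ and $2-2x$ on $[\frac12,1]$. Conditions *a*) and *b*) determine $f_1$ and $f_3$. All three functions are defined by formulae, and they form a pseudo-triangular basis that is not triangular.

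## 7. Epilogue.

The authors of [5] point to abstract Schauder bases [11] as the analogue of their notion for several observables. Those bases retain the algebraic content of the notion. We have retained its monotonicity along segments, which ties it to the affine structure of the space of observations. All the bases of Theorem I over a given triangulation have the same theory, so that theory does not see the period group. Yet the period group can be read from the profile on any one edge.

Our bases also bear on the interpolation problems of [2, 3, 10]. For any integer $N\ge1$, consider the points at which all the $f_i$ take values in $\{0,\frac1N,\dots,1\}$. On each $m$-simplex they are cut out by $m+1$ families of hyperplanes, with the incidences of the standard principal lattice, and they match across faces. Corollary 5.2 thus supplies elliptic lattices on every triangulation of the cube.

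One question from [5] remains to be carried over. For one observable, the members of a pseudo-triangular basis are min-convex on the whole domain. For $m\ge2$ this requires at least that the stars of the vertices be convex, and it imposes further inequalities on the profiles of adjacent simplices. We have not determined which labellings satisfy them.
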